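# Upper and Lower Bounds on the Distance Between Averaged LMS and Recursive Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exponential averaging of LMS estimates is an inexpensive substitute for recursive least squares (RLS). Let $\mu$ be the LMS step size and $1-\rho$ the forgetting factor. For independent regressors and non-anticipating outputs, under moment conditions, Ljung bounded the difference between the two estimates by terms of order $\sqrt\mu$, $\rho/\mu$ and $\sqrt\rho$. He suggested that $\sqrt\mu$ could be lowered to $\mu$. We remove this term under the same assumptions, which improves the best order from $\rho^{1/3}$ to $\rho^{1/2}$.

We then treat bounded, persistently exciting regressors, with no stationarity or mixing assumption. For small steps with $\rho\le\mu\le\sqrt\rho$, we determine the long-run mean distance up to constant factors, in the worst case over bounded outputs. It is $\rho/\mu$ plus the mean distance between the RLS matrix and a forecast of the regressor covariance.

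Finally, consider independent Gaussian regressors in dimension $d\ge2$, non-anticipating outputs with bounded fourth moments, and small $\rho$. After a transient, averaged LMS with $O(d\log(1/\rho))$ bits of memory is within $O(\sqrt{\rho d})$ of RLS with probability $0.9$. No algorithm with $O(d^2)$ bits can guarantee a smaller order.

## 1 Introduction

A drifting parameter has to be estimated from recent data. The standard model, surveyed in [13], is

$$y_t=\varphi_t^T\theta_t+e_t,\qquad \theta_t=\theta_{t-1}+\omega_t,\qquad \varphi_t\in\mathbb R^d. \tag{1}$$

RLS with forgetting factor $1-\rho$ maintains a $d\times d$ matrix. LMS with step size $\mu$ maintains one vector, but it suffers when the regressors are badly conditioned. For a constant parameter, averaging the gradient estimates repairs this defect [15], [10].

Ljung [12] studied the same device in tracking. His Theorem 1 compares the exponentially averaged LMS estimate $\hat\theta_t$ with the RLS estimate $\hat\theta^{\rm ls}_t$ computed from the same data. The regressors are independent and moment conditions are imposed. The outputs are independent of future regressors, but need not obey (1). Apart from a transient, the result is

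$$\hat\theta_t-\hat\theta_t^{\rm ls}=C_1\sqrt\mu\,\xi_1+C_2\frac\rho\mu\,\xi_2+C_3\sqrt\rho\,\xi_3\hat\theta^{\rm ls}_t, \tag{2}$$

where the $\xi_i$ are bounded in mean square. The best choice of $\mu$ gives the order $\rho^{1/3}$. A remark in [12] suggests that $\sqrt\mu$ can be replaced by $\mu$, and an extension to mixing regressors is outlined.

Much has since been learned about constant-step averaging when there is a fixed target. For independent, identically distributed (i.i.d.) data the step size causes no asymptotic bias [7]. Precise risk bounds are available for uniform weights [1], [9] and for exponential weights [11]. For Markov data the bias is in general of order $\mu$ [8]. Finite-time bounds for both kinds of data are given in [5]. The last iterate is analysed in [17] for nonstationary regressors and a constant true parameter. These results do not compare the two algorithms for arbitrary outputs, and we know of no lower bounds for that comparison.

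We improve (2) in three steps.

1. For white regressors, the term $\sqrt\mu$ can be removed (Theorem 1). The proof adapts a summation argument that is standard for a fixed target.
2. For bounded regressors that satisfy an excitation condition, we bound the worst-case distance from both sides, separately for each regressor process (Theorem 2). This gives a necessary and sufficient condition for the two algorithms to agree as the step size tends to zero.
3. For independent Gaussian regressors and small $\rho$, averaged LMS approximates RLS as well, up to a constant factor, as any algorithm with $O(d^2)$ bits of memory (Theorem 3).

The last two are the main contributions.

## 2 The Two Algorithms

Fix a symmetric matrix $P>0$, a step size $\mu>0$ and $0<\rho<1$. Write $\lambda=1-\rho$ and $H_t=\varphi_t\varphi_t^T$. Averaged LMS is

$$u_t=u_{t-1}+\mu P\varphi_t(y_t-\varphi_t^Tu_{t-1}),\qquad \hat\theta_t=\lambda\hat\theta_{t-1}+\rho u_t,\qquad u_0=\hat\theta_0=0. \tag{3}$$

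For a given final time $t$, put $w_k=\rho\lambda^{t-k}$. Sums run over $1\le k\le t$ unless otherwise indicated, so that $\sum w_k\le1$ and $\sum w_k^2\le\rho$. RLS is defined by

$$R_t=\lambda R_{t-1}+\rho H_t,\qquad R_t\hat\theta_t^{\rm ls}=\sum w_k\varphi_ky_k, \tag{4}$$

with a deterministic $R_0\ge0$. If $R_t$ is singular, we take the solution of least norm.

The data $(\varphi_k,y_k)$ are adapted to a filtration $(\mathcal F_k)$. We think of $\mathcal F_k$ as the information on which $y_k$ is allowed to depend. The model (1) is used only in Corollary 1.

The symbol $|\cdot|$ denotes the Euclidean or operator norm, and $|\cdot|_F$ the Frobenius norm. We write $|x|_Q^2=x^TQx$, and $\|X\|_q$ for the $L^q$ norm of $|X|$. The positive constants $c,C$ may change from line to line. The notation $a\asymp b$ means $cb\le a\le Cb$.

## 3 Two Exact Relationships

The proof of (2) replaces $H_k$ by its mean inside the LMS recursion, and this costs $\sqrt\mu$. We shall keep $H_k$ and sum the recursion as it stands, as is done for uniform weights in, for example, [5].

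Let $z_t=u_t-\hat\theta_t$. From (3),

$$z_t=\lambda(u_t-\hat\theta_{t-1})=\lambda(z_{t-1}+u_t-u_{t-1}),\qquad \hat\theta_t-\hat\theta_{t-1}=\frac\rho\lambda z_t. \tag{5}$$

Hence $\sum w_k(u_k-u_{k-1})=\rho z_t/\lambda$. Also $\varphi_ky_k=H_ku_{k-1}+(\mu P)^{-1}(u_k-u_{k-1})$, so

$$R_t\hat\theta_t^{\rm ls}=\frac{\rho}{\lambda\mu}P^{-1}z_t+\sum w_kH_ku_{k-1}. \tag{6}$$

The last sum can be centred in two ways. First, take any fixed $Q>0$. Since $\sum w_ku_{k-1}=\hat\theta_{t-1}=\hat\theta_t-\rho z_t/\lambda$, we obtain

$$\hat\theta_t-\hat\theta_t^{\rm ls}=-Q^{-1}\sum w_k(H_k-Q)u_{k-1}-\frac\rho\mu\big((PQ)^{-1}-\mu I\big)\frac{z_t}\lambda+Q^{-1}(R_t-Q)\hat\theta_t^{\rm ls}. \tag{7}$$

Second, we may centre at the RLS matrix itself. With $\hat\theta_{-1}=0$, equations (4) and (5) give

$$R_k\hat\theta_{k-1}-\lambda R_{k-1}\hat\theta_{k-2}=\rho\,(H_k\hat\theta_{k-1}+R_{k-1}z_{k-1}).$$

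Therefore $R_t\hat\theta_{t-1}=\sum w_k(H_k\hat\theta_{k-1}+R_{k-1}z_{k-1})$. Subtracting this from (6) and using (5) once more, we get

$$R_t(\hat\theta_t^{\rm ls}-\hat\theta_t)=\frac\rho\mu(P^{-1}-\mu R_t)\frac{z_t}\lambda+\sum w_k(H_k-R_{k-1})z_{k-1}. \tag{8}$$

No probabilistic assumption has been used, so we have proved the following.

**Lemma 1.** *The estimates (3) and (4) satisfy (7) and (8) for every data sequence and every $Q>0$.*

## 4 White Regressors

**Theorem 1.** *Suppose that $E[H_k\mid\mathcal F_{k-1}]=Q>0$ for all $k$.*

*(a) Let $E[|\varphi_k|^4\mid\mathcal F_{k-1}]\le\beta$ and $E|u_k|^2\le L$ for all $k$. Then, for every $t$,*

$$\hat\theta_t-\hat\theta_t^{\rm ls}=C_1\sqrt\rho\,\xi_1+C_2\frac\rho\mu\,\xi_2+Q^{-1}(R_t-Q)\hat\theta_t^{\rm ls}, \tag{9}$$

*where $E|\xi_i|^2\le1$, $C_1=|Q^{-1}|\sqrt{\beta L}$ and $C_2=2(|(PQ)^{-1}|+\mu)\sqrt L$. Moreover,*

$$\|R_t-Q\|_2\le\sqrt{\beta\rho}+\lambda^t|R_0-Q|. \tag{10}$$

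*(b) Let $1/\alpha$ be the smallest eigenvalue of $PQ$. In place of the assumptions in (a), suppose that*

$$E[(\varphi_k^TQ^{-1}\varphi_k)H_k\mid\mathcal F_{k-1}]\le\nu Q,\quad E[(\varphi_k^TP\varphi_k)H_k\mid\mathcal F_{k-1}]\le\tau Q,\quad 2\alpha\rho\le\mu\le\frac1{4\tau}, \tag{11}$$

*and that $E[(1+2\mu\varphi_k^TP\varphi_k)y_k^2]\le\kappa$, for all $k$. Then (9) holds with $E|\xi_i|_Q^2\le1$ and*

$$C_1=2\sqrt{\nu\kappa},\qquad C_2=3\alpha\sqrt\kappa.$$

**Remark 1.** Part (a) covers the setting used in the proof of (2), where $\varphi_k$ is independent of the past data and the LMS estimates are bounded in mean square. By (10), the last term of (9) is the last term of (2). Any admissible $\mu\ge\sqrt\rho$ now gives the order $\sqrt\rho$, and $\mu$ need not tend to zero.

**Remark 2.** The fourth-moment conditions in (11) are of the kind used in [1], [9]. The constants in (b) contain no further dependence on the dimension. We need this in Section 6.

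**Proof.** We bound the first two terms of (7).

(a) The vectors $(H_k-Q)u_{k-1}$ are martingale differences with second moments at most $\beta L$. Their weighted sum thus has second moment at most $\rho\beta L$. Next, $\|z_t/\lambda\|_2=\|u_t-\hat\theta_{t-1}\|_2\le2\sqrt L$. This proves (9). For (10), write $R_t-Q=\lambda^t(R_0-Q)+\sum w_k(H_k-Q)$ and use orthogonality in the Frobenius norm.

(b) Put $A=Q^{1/2}PQ^{1/2}$ and $\psi=Q^{-1/2}\varphi_k$. If $v$ is a unit eigenvector for the largest eigenvalue of $A$, then

$$\tau\ge E[\psi^TA\psi\,(v^T\psi)^2]\ge|A|\,E(v^T\psi)^4\ge|A|.$$

Hence $\mu A\le I/4$.

Let $V_k=E|u_k|_{P^{-1}}^2$, $a_k=E|u_k|_Q^2$ and $\hat y_k=\varphi_k^Tu_{k-1}$. Using $2\hat y(y-\hat y)\le y^2-\hat y^2$ and $(y-\hat y)^2\le2y^2+2\hat y^2$, we find

$$V_k-V_{k-1}=E\big[2\mu\hat y_k(y_k-\hat y_k)+\mu^2\varphi_k^TP\varphi_k(y_k-\hat y_k)^2\big]\le\mu\kappa-\frac\mu2a_{k-1}. \tag{12}$$

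Since $V_k\le\alpha a_k$, induction gives $V_k\le2\alpha\kappa$. Multiply (12) by $2w_k^2/\mu$ and sum by parts:

$$\sum w_k^2a_{k-1}\le2\kappa\rho+\frac2\mu\sum_{k<t}(w_{k+1}^2-w_k^2)V_k\le2\kappa\rho+\frac{4\alpha\kappa\rho^2}\mu\le4\kappa\rho.$$

By (11), $E|Q^{-1}(H_k-Q)u_{k-1}|_Q^2\le\nu a_{k-1}$. Orthogonality now gives $C_1$.

Since $0\le A^{-1}-\mu I\le A^{-1}\le\alpha I$ and these matrices commute,

$$|((PQ)^{-1}-\mu I)x|_Q^2=|(A^{-1}-\mu I)Q^{1/2}x|^2\le\alpha|x|_{P^{-1}}^2.$$

For $x=u_t-\hat\theta_{t-1}$ we have $E|x|^2_{P^{-1}}\le8\alpha\kappa$. This gives $C_2$. ∎

We note for later use that (11) also implies

$$E\big[|(I-\mu PH_k)x|_{P^{-1}}^2\mid\mathcal F_{k-1}\big]\le|x|_{P^{-1}}^2-\mu(2-\mu\tau)|x|_Q^2\le(1-\mu/\alpha)|x|_{P^{-1}}^2. \tag{13}$$

### Random Walk Parameters

Under (1), with noise level $\sigma$ and drift level $\gamma$, the tracking error of RLS has the familiar order $\sigma\sqrt\rho+\gamma/\sqrt\rho$ [13]. When $\rho$ is tuned to the drift, this is smaller than the bound (2). Identity (8) shows that the distance between the algorithms is in fact of lower order than the tracking error.

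**Corollary 1.** *Let (1) hold with $\theta_0=0$ and with all $\varphi_k,e_k,\omega_k$ independent. Let $e_k$ and $\omega_k$ have mean zero, $Ee_k^2\le\sigma^2$ and $E|\omega_k|^2\le\gamma^2$. Assume $EH_k=Q>0$ and (11). Then, with $C$ depending only on $P,Q,\nu$,*

$$\limsup_{t\to\infty}E|R_t(\hat\theta_t-\hat\theta_t^{\rm ls})|\le C\Big(\sqrt\mu+\sqrt{\rho/\mu}\Big)\Big(\sigma\sqrt\rho+\frac\gamma{\sqrt\rho}\Big). \tag{14}$$

**Proof.** The error $\tilde u_k=u_k-\theta_k$ satisfies

$$\tilde u_k=(I-\mu PH_k)(\tilde u_{k-1}-\omega_k)+\mu P\varphi_ke_k.$$

Independence and (13) give $E|\tilde u_k|^2\le C(\mu\sigma^2+\gamma^2/\mu)$. Since

$$z_k=\tilde u_k-\sum_{j\le k}\rho\lambda^{k-j}\tilde u_j+\sum_{j\le k}\lambda^{k-j+1}\omega_j,$$

we get $\|z_k\|_2\le C(\sigma\sqrt\mu+\gamma/\sqrt\rho)$.

In (8), split $H_k-R_{k-1}$ into $H_k-Q$ and $Q-R_{k-1}$. Use orthogonality for the first part. For the second, use the Cauchy–Schwarz inequality and (10), which holds with $\beta=\nu|Q|\operatorname{tr}Q$. The left side of (14) is then at most $C(\rho/\mu+\sqrt\rho)\sup_k\|z_k\|_2$, and (14) follows. ∎

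For $\mu=\sqrt\rho$ the relative factor is $\rho^{1/4}$. With $\gamma=0$, this agrees with the remainder $n^{-3/4}$ found in [5] for a uniform average of $n$ iterates.

## 5 Dependent Regressors

We now drop independence, and we no longer assume a constant covariance. Let $R_0>0$ and $|\varphi_k|\le K$. We assume one of the following conditions, almost surely for all $k\ge0$, with some $m\ge1$ and $\epsilon>0$. Each condition comes with a pair of exponents.

- **(E$_4$)** $E[H_{k+1}+\dots+H_{k+m}\mid\mathcal F_k]\ge\epsilon I$. Here $(q,p)=(4,2)$.
- **(E$_\infty$)** $H_{k+1}+\dots+H_{k+m}\ge\epsilon I$. Here $(q,p)=(\infty,1)$.

The first is conditional excitation and the second is classical persistent excitation. For $0<\mu<1$, define

$$F_k=\mu\sum_{j\ge1}(1-\mu)^{j-1}E[H_{k+j}\mid\mathcal F_k]. \tag{15}$$

This is a forecast of the regressor covariance over roughly the next $1/\mu$ samples, whereas $R_k$ averages over roughly the last $1/\rho$ samples. Put

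$$\delta_p=\limsup_{t\to\infty}\sum w_k\|F_k-R_k\|_p,\qquad \Delta_q=\limsup_{t\to\infty}\ \sup_y\ E|\hat\theta_t-\hat\theta_t^{\rm ls}|. \tag{16}$$

The supremum is over all adapted outputs with $\|y_k\|_q\le1$ for every $k$.

**Theorem 2.** *Assume $|\varphi_k|\le K$, $R_0>0$, and (E$_4$) or (E$_\infty$). There are $\mu_0>0$ and $C$, depending only on $d,K,m,\epsilon,P,R_0$, such that for $0<\rho\le\mu\le\mu_0$,*

$$\Delta_q\le C\Big(\frac\rho\mu+\delta_p+\sqrt\rho\Big), \tag{17}$$

$$\frac\rho\mu\le C\Delta_q,\qquad \delta_1\le C(\Delta_q+\mu). \tag{18}$$

*If $d=1$ and $\varphi_k^2\ge\epsilon$ for all $k$, the last inequality improves to $\delta_1\le C\Delta_q$. In every dimension, under (E$_\infty$) and with $\mu\le\sqrt\rho$ in addition,*

$$\Delta_\infty\asymp\frac\rho\mu+\delta_1. \tag{19}$$

**Remark 3.** Since $F_k-R_k$ is bounded, $\delta_2\le C\sqrt{\delta_1}$. Thus, under either condition and along any sequence with $\rho\le\mu\to0$,

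$$\Delta_q\to0\quad\text{if and only if}\quad \rho/\mu\to0\ \text{ and }\ \delta_1\to0.$$

**Remark 4.** The lower bounds hold for each regressor process and each filtration that satisfy the assumptions. Only the output is chosen unfavourably.

### Two Auxiliary Results

The first lemma uses a discounted Poisson equation. Poisson equations are a standard tool in stochastic approximation [2], and the discounted form underlies the martingale approximation of Maxwell and Woodroofe [14]. Here we set the discount equal to the LMS step size.

**Lemma 2.** *Let $0<\rho\le\mu<1$, $2\le q\le\infty$, $1/p+2/q=1$ and $1/q+1/q'=1$. Let the matrices $D_k,Z_k$ and the vectors $x_k$ be adapted, with*

$$Z_{k-1}=E[D_k+(1-\mu)Z_k\mid\mathcal F_{k-1}]. \tag{20}$$

*Suppose that $|D_k|$, $\mu|Z_k|$, $\|x_k\|_q$ and $\|x_k-x_{k-1}\|_q/\mu$ are all at most $M$. Put $r_k=Z_k(x_k-(1-\mu)x_{k-1})$ and $b_t=\mu\sum w_k\|Z_k\|_p$. Then*

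$$\sum w_kD_kx_{k-1}=\sum w_kr_k+\eta_t, \tag{21}$$

*where, with $C$ depending only on $M$,*

$$\Big\|\sum w_kr_k\Big\|_{q'}\le Cb_t,\qquad |E\eta_t|\le C\frac\rho\mu,\qquad \|\eta_t\|_2\le C\Big(\sqrt\rho+\frac\rho\mu+b_t\Big).$$

**Proof.** We have $\|x_k-(1-\mu)x_{k-1}\|_q\le2M\mu$, so the first bound is Hölder's inequality. Define

$$U_k=Z_kx_k,\qquad f_k=D_kx_{k-1}-r_k,\qquad N_k=\big(D_k+(1-\mu)Z_k-Z_{k-1}\big)x_{k-1}.$$

Then $\|f_k\|_q\le C$ and $\|U_k\|_2\le C/\mu$. By (20), the $N_k$ are martingale differences. Also $N_k+U_{k-1}=U_k+f_k$, whence

$$\eta_t=\sum w_kf_k=\sum w_kN_k-\sum w_k(U_k-U_{k-1}).$$

For weights $0\le c_1\le\dots\le c_t$, summation by parts gives, in any norm,

$$\Big\|\sum c_k(a_k-a_{k-1})\Big\|\le2c_t\max_{0\le k\le t}\|a_k\|.$$

The second sum in $\eta_t$ therefore has $L^2$ norm at most $C\rho/\mu$. This proves the bound on $E\eta_t$.

Since $N_k$ is orthogonal to $U_{k-1}$, Hölder's inequality gives

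$$E|N_k|^2=E|U_k+f_k|^2-E|U_{k-1}|^2\le E|U_k|^2-E|U_{k-1}|^2+C+C\|Z_k\|_p.$$

Summing by parts with the weights $w_k^2$, we obtain

$$E\Big|\sum w_kN_k\Big|^2\le C\Big(\frac{\rho^2}{\mu^2}+\rho+\frac\rho\mu b_t\Big).$$

The bound on $\|\eta_t\|_2$ follows. ∎

The second lemma collects stability facts of a well-known kind; see [6]. We include a proof in the form needed here.

**Lemma 3.** *Let $|\varphi_k|\le K$. Take $q\in\{2,4\}$ under (E$_4$), or $q=\infty$ under (E$_\infty$). There is $g_0>0$ with the following property. If $0<g\le g_0$, $0\le a\le1$, $f_k$ is adapted and*

$$x_k=a(I-gPH_k)x_{k-1}+f_k,\qquad x_0=0,$$

*then $\|x_k\|_q\le(C/g)\sup_j\|f_j\|_q$. If $R_0>0$ and $\rho$ is small enough, then also $\sup_t\|R_t^{-1}\|_q\le C$.*

**Proof.** Let $\Phi(t,k)=(I-gPH_t)\cdots(I-gPH_{k+1})$. For small $g$, each factor is non-expansive in $|\cdot|_{P^{-1}}$, so $|\Phi(t,k)|\le C$. Expanding a product of $m$ factors gives

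$$|\Phi(k+m,k)x|_{P^{-1}}^2\le|x|_{P^{-1}}^2-2g\,x^T(H_{k+1}+\dots+H_{k+m})x+Cg^2|x|^2.$$

Under (E$_4$) and for small $g$, the conditional mean of the right side is at most $(1-cg)|x|_{P^{-1}}^2$. Iterate over blocks, sum over a basis, and use $|\Phi|\le C$. This yields

$$E[|\Phi(t,k)|^8\mid\mathcal F_k]\le Ce^{-cg(t-k)}. \tag{22}$$

Under (E$_\infty$), the same bound holds without the expectation. The first claim follows from Minkowski's inequality applied to $x_t=\sum a^{t-k}\Phi(t,k)f_k$.

For the second claim, apply the telescoping identity $I=\Phi(t,0)+g\sum\Phi(t,k)PH_k$ to a unit vector $v$. Since $v^TR_tv=\lambda^tv^TR_0v+\sum w_k(\varphi_k^Tv)^2$, the Cauchy–Schwarz inequality gives

$$1\le C\,v^TR_tv\,\Big(\lambda^{-t}|\Phi(t,0)|^2+g^2\sum w_k^{-1}|\Phi(t,k)|^2\Big).$$

So $|R_t^{-1}|$ is at most $C$ times the bracket. Choose $g=12\rho/c$, with $c$ from (22). Then $\|\,|\Phi(t,k)|^2\|_q\le Ce^{-3\rho(t-k)}$. As $\lambda^{-1}\le e^{2\rho}$ for $\rho\le1/2$, the bracket has $L^q$ norm at most $C(1+g^2/\rho^2)\le C$. ∎

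### Proof of Theorem 2

Set

$$D_k=H_k-R_{k-1},\qquad W_k=F_k-R_k,\qquad \mu'=\mu+(1-\mu)\rho\in[\mu,2\mu].$$

We have $F_{k-1}=E[\mu H_k+(1-\mu)F_k\mid\mathcal F_{k-1}]$ and $R_k=R_{k-1}+\rho D_k$. Hence

$$W_{k-1}=E[\mu'D_k+(1-\mu)W_k\mid\mathcal F_{k-1}].$$

Thus $Z_k=W_k/\mu'$ solves (20). The matrices $R_k$, $D_k$ and $\mu Z_k$ are uniformly bounded.

*Step 1: the upper bound.* Lemma 3 with $g=\mu$ gives $\|u_k\|_q\le C$. Then (3) and (5) give $\|z_k\|_q\le C$ and $\|z_k-z_{k-1}\|_q\le C\mu$. Apply Lemma 2 with $x=z$ to (8):

$$\|R_t(\hat\theta_t^{\rm ls}-\hat\theta_t)\|_{q'}\le C\Big(\frac\rho\mu+\sqrt\rho+\sum w_k\|W_k\|_p\Big).$$

Hölder's inequality and $\|R_t^{-1}\|_q\le C$ prove (17).

*Step 2: a pulse in the output.* Let $c_0\le1$ be a small constant and take $\mu_0\le c_0/m$. Choose a multiple $\ell$ of $m$ with $c_0/(2\mu)\le\ell\le c_0/\mu$. Fix $t\ge\ell$ and a unit vector $v$. Let $y_k=\varphi_k^Tv/K$ for $t-\ell<k\le t$, and $y_k=0$ otherwise.

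The products $\Phi$ are bounded, so $|u_k|\le C\mu\ell$ and $|\hat\theta_t|\le Cc_0\rho\ell$. During the pulse $w_k\ge\rho/4$. Therefore

$$E\,v^TR_t\hat\theta_t^{\rm ls}=\frac1K\sum_{k>t-\ell}w_kE(\varphi_k^Tv)^2\ge\frac{\epsilon\rho\ell}{4Km}.$$

If $c_0$ is small enough, then $E\,v^TR_t(\hat\theta_t^{\rm ls}-\hat\theta_t)\ge c\rho\ell$. Since $R_t$ is bounded, $\rho/\mu\le C\Delta_q$.

*Step 3: an output that exploits the forecast.* Let $n=\lceil1/\rho\rceil$, fix $t>n$, and put $G_t=\sum_{k>t-n}w_kE|W_k|$. Some coordinate vector $v$ satisfies

$$\sum_{k>t-n}w_kE|W_kv|\ge G_t/d.$$

Let $s_k=W_kv/|W_kv|$ if $t-n<k\le t$ and $W_kv\ne0$. Let $s_k=0$ otherwise. Define the adapted path

$$z_k^*=(1-\mu)z_{k-1}^*+\mu s_k,\qquad z_0^*=0.$$

Then $|z_k^*|\le1$ and $|z_k^*-z_{k-1}^*|\le2\mu$. In Lemma 2 with $x=z^*$, the symmetry of $W_k$ gives $v^Tr_k=(\mu/\mu')|W_kv|$ for $t-n<k\le t$, and $r_k=0$ for earlier $k$. Hence

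$$E\,v^T\sum w_kD_kz_{k-1}^*\ge\frac{G_t}{2d}-C\frac\rho\mu. \tag{23}$$

We now choose the output so that $z$ follows $z^*$. For $k\le t$, define recursively

$$y_k=\varphi_k^Tu_{k-1}-\frac{g_0}\mu\varphi_k^Tx_{k-1},\qquad x_k=z_k-z_k^*,$$

and put $y_k=0$ afterwards. By (3) and (5),

$$x_k=\lambda(I-g_0PH_k)x_{k-1}+(\lambda z_{k-1}^*-z_k^*).$$

The last term has norm at most $3\mu$, so Lemma 3 gives $\|x_k\|_q\le C\mu$. It follows that $\|z_k\|_q\le C$ and

$$\Big|E\sum w_kD_kx_{k-1}\Big|\le C\mu. \tag{24}$$

Moreover, $u_k=z_k+(\rho/\lambda)\sum_{j\le k}z_j$, and $z_j=0$ for $j\le t-n$. Thus $\|u_k\|_q\le C$ for $k\le t$, and so $\|y_k\|_q\le C$. Both estimates are linear in $y$, so this output can be normalised at the cost of a constant factor.

Combining (8), (23) and (24), we get

$$G_t\le C\Big(\sup_yE|\hat\theta_t-\hat\theta_t^{\rm ls}|+\frac\rho\mu+\mu\Big).$$

Write $\delta(t)=\sum w_kE|W_k|$. Then $G_t=\delta(t)-\lambda^n\delta(t-n)$ and $\lambda^n\le e^{-1}$, so $\limsup G_t\ge\delta_1/2$. Together with Step 2, this proves (18).

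If $d=1$ and $\varphi_k^2\ge\epsilon$, use instead

$$y_k=\varphi_ku_{k-1}+\frac{z_k^*/\lambda-z_{k-1}^*}{\mu P\varphi_k}.$$

This gives $z=z^*$ exactly, and the output is bounded by the same argument. The error (24) then vanishes.

Finally, $\mu\le\sqrt\rho$ implies $\mu\le\sqrt\rho\le\rho/\mu$. So (19) follows from (17) and (18). ∎

### The Role of the Step Size

The correct replacement for the first term of (2) depends on what the output can know about future regressors. In the following examples, constants may depend on the regressor law, $P$ and $R_0>0$, but not on $\rho$, $\mu$ or $h$.

**Corollary 2.** *The following hold for $0<\rho\le\mu$ and $\mu$ small enough.*

*(i) Let the $\varphi_k$ be bounded and identically distributed, with $\varphi_k$ independent of $\mathcal F_{k-1}$. Suppose that $EH_k=Q>0$ and that $H_k$ is not almost surely constant. Then*

$$\Delta_4\asymp\sqrt\rho+\rho/\mu.$$

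*(ii) Let $d=1$ and $\varphi_k=(1+\zeta_k/2)^{1/2}$. Let $\zeta_k=\pm1$ be a stationary Markov chain with its natural filtration, and let $E[\zeta_{k+1}\mid\mathcal F_k]=a\zeta_k$ with $0<a<1$. Then*

$$\Delta_\infty\asymp\mu+\rho/\mu.$$

*(iii) Let $\varphi_k$ have the same form, with independent symmetric signs $\zeta_k$. Let the output look $h$ steps ahead, so that $\mathcal F_k=\sigma(\zeta_j:j\le k+h)$ with $0\le h\le\infty$. Then*

$$\Delta_\infty\asymp\sqrt\rho+\rho/\mu+\mu\sqrt{\min(h,1/\mu)}.$$

**Proof.** Let $X=\sum c_jX_j$, where the $X_j$ are i.i.d., bounded, centred and nonconstant. Then $EX^4\le C(EX^2)^2$, so Hölder's inequality gives $E|X|\asymp(\sum c_j^2)^{1/2}$.

In (i), $F_k=Q$. Applying this fact to a nonconstant entry of $H_k$, and using (10), we get $\delta_1\asymp\delta_2\asymp\sqrt\rho$. Also $E[D_k\mid\mathcal F_{k-1}]=Q-R_{k-1}$, so the bound in (24) improves to $C\mu\sqrt\rho+o(1)$ as $t\to\infty$. Step 3 then gives $\sqrt\rho\le C(\Delta_4+\mu\sqrt\rho)$. For small $\mu$ the last term is absorbed by the left side. The remaining bounds are those of Theorem 2.

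In (ii), $|F_k-1|=\mu a/(2-2(1-\mu)a)\asymp\mu$. The covariances $a^{|i-j|}$ are summable, so $\limsup\|R_k-1\|_2\le C\sqrt\rho$. Therefore

$$c\mu-C\sqrt\rho\le\delta_1\le C(\mu+\sqrt\rho).$$

Apply the scalar case of Theorem 2, and absorb $\sqrt\rho$ using $\sqrt\rho\le s\mu+\rho/(s\mu)$ with a small constant $s$.

In (iii), apart from a deterministic transient,

$$2(F_k-R_k)=\sum_{j=1}^h\mu(1-\mu)^{j-1}\zeta_{k+j}-\sum_{j\le k}\rho\lambda^{k-j}\zeta_j.$$

Hence $\delta_1\asymp\mu\sqrt{\min(h,1/\mu)}+\sqrt\rho$, and the scalar case of Theorem 2 applies. ∎

Case (i) shows that both orders in Theorem 1 are needed. The order $\mu$ suggested in [12] is exact for the Markov regressors in (ii). The order $\sqrt\mu$ in (2) is exact in (iii) when the output sees the whole future.

Lemma 2 also improves the extension to mixing regressors outlined in [12], when the regressors are bounded. There the first term of (2) becomes $\min_M(\phi(M)+M\sqrt\mu)$, where $\phi$ is the mixing function.

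**Corollary 3.** *Let $|\varphi_k|\le K$ and $Ey_k^2\le1$. Suppose that $|E[H_{k+j}\mid\mathcal F_k]-Q|\le\phi(j)$ for all $k\ge0$ and $j\ge1$, where $Q>0$ and $\phi(j)$ decreases to zero. Put*

$$b(\mu)=\mu\sum_{j\ge1}(1-\mu)^{j-1}\phi(j).$$

*For $\rho\le\mu$ and $\mu$ small enough, the first two terms of (7), and the matrix $R_t-Q-\lambda^t(R_0-Q)$, have $L^2$ norms at most $C(\sqrt\rho+\rho/\mu+b(\mu))$. The constant $C$ does not depend on $t,\rho,\mu$.*

**Proof.** Condition (E$_4$) holds for large $m$. Lemma 3 gives $\|u_k\|_2\le C$, hence $\|u_k-u_{k-1}\|_2\le C\mu$ and $\|z_k\|_2\le C$. This bounds the second term of (7).

Apply Lemma 2 with $D_k=H_k-Q$, $Z_k=(F_k-Q)/\mu$ and $(q,p)=(2,\infty)$. Then $b_t\le b(\mu)$. Taking $x_k=u_k$ bounds the first term of (7). Taking $x_k$ to be each coordinate vector in turn bounds the matrix. ∎

Here $b(\mu)\le C\min_M(\phi(M)+M\mu)$, and $b(\mu)=O(\mu)$ if $\phi$ is summable. In the summable case, $\mu=\sqrt\rho$ again gives the order $\sqrt\rho$.

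## 6 Algorithms with Limited Memory

So far the lower bounds concern the scheme (3). We now ask whether a different inexpensive algorithm could follow RLS more closely.

An *algorithm with $B$ bits* has a state $S_k$ that takes at most $2^B$ values, with $S_0$ fixed. The state and the estimate at time $k$ are measurable functions of $k$, $S_{k-1}$, $\varphi_k$, $y_k$ and a random seed independent of the data. These functions may depend on $Q$ and $\rho$, and their computational cost is unrestricted.

**Theorem 3.** *Let $d\ge2$ and $R_0=0$. Let $\varphi_k\sim N(0,Q)$ be independent of $\mathcal F_{k-1}$, with $Q>0$ scaled so that $\operatorname{tr}Q=d$. Put $\alpha=|Q^{-1}|$. Call an adapted output admissible if $Ey_k^4\le3$ for all $k$. There are absolute constants $c,C$ such that the following hold when $\alpha^2\rho d\le c$ and $t\ge\rho^{-1}\log(1/\rho)$.*

*(a) Take $P=I$ and $\mu=1/(12d)$. For every admissible output, with probability at least $0.9$,*

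$$|\hat\theta_t-\hat\theta_t^{\rm ls}|_Q\le C\sqrt{\rho d}.$$

*The same holds for a rounded version of (3) that uses at most $Cd\log(1/\rho)$ bits.*

*(b) For every algorithm with $B$ bits there is an admissible output for which its estimate $\check\theta_t$ satisfies, with probability at least $1/2$,*

$$|\check\theta_t-\hat\theta_t^{\rm ls}|_Q>2^{-13-8B/d^2}\sqrt{\rho d}.$$

**Remark 5.** Quadratic memory bounds are known for other regression problems: entrywise updates [3], square linear systems [4], and nearly noiseless estimation [16]. From [3], [4] we take the idea of cutting the data in two and counting the states at the cut. The bound here concerns the approximation of (4), and its order is attained by (3).

**Proof.** We use a standard concentration bound. Let $\psi_k$ be independent $N(0,I)$ vectors, let $0\le a_k\le w_k$ be constants, and let $\rho d\le1$. Then, with probability at least $0.99$,

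$$\Big|\sum a_k(\psi_k\psi_k^T-I)\Big|\le C\sqrt{\rho d}. \tag{25}$$

Indeed, for a unit vector $v$, Bernstein's inequality bounds the probability of $|\sum a_k((v^T\psi_k)^2-1)|>s$ by $2\exp(-c\min(s^2,s)/\rho)$. A union bound over a $1/4$-net with at most $9^d$ points gives (25). See [18, Sections 2.8 and 4.4].

(a) Note that $\alpha\ge1$. The Gaussian identity $E[|\varphi_k|^2H_k]=dQ+2Q^2$ and the Cauchy–Schwarz inequality show that Theorem 1(b) applies with $\nu=d+2$, $\tau=3d$ and $\kappa=3$. The first two terms of (9) thus have root mean square $Q$-norm at most

$$C(\sqrt{\rho d}+\alpha\rho d)\le C\sqrt{\rho d}.$$

Since $\lambda^t\le\rho$, (25) gives $|Q^{-1/2}R_tQ^{-1/2}-I|\le C\sqrt{\rho d}\le1/2$ with probability at least $0.99$. On that event, (4) implies

$$|\hat\theta_t^{\rm ls}|_Q^2\le2|\hat\theta_t^{\rm ls}|_{R_t}^2\le2\sum w_ky_k^2.$$

The right side has mean at most $2\sqrt3$. Markov's inequality, applied to the three terms of (9), proves the bound with probability $0.95$.

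For the rounded version, clip each coordinate of both recursions to $[-\rho^{-5},\rho^{-5}]$ after every update, and round it to a grid of mesh $\rho^5$. Denote the results by $u_k'$ and $\hat\theta_k'$. They occupy $O(d\log(1/\rho))$ bits.

The exact vectors $u_k$ and $\hat\theta_k$ have second moments at most $6\alpha\le1/\rho$. Clipping is non-expansive and moves a vector $x$ by at most $\rho^5|x|^2$. Rounding moves it by at most $\sqrt d\rho^5\le\rho^4$. By (13) and $\sqrt{1-\mu/\alpha}\le\lambda$,

$$E|u_k'-u_k|\le\lambda E|u_{k-1}'-u_{k-1}|+2\rho^4.$$

Thus $E|u_k'-u_k|\le2\rho^3$. The same argument for the average gives $E|\hat\theta_k'-\hat\theta_k|\le4\rho^3$. As $|Q|\le d$, one more use of Markov's inequality completes (a).

(b) The algorithm may know $Q$, so a change of coordinates reduces the problem to $Q=I$. Let $n=\lceil1/\rho\rceil$. For small $c$ we have $t\ge2n$. Define

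$$U=\sum_{k\le t-n}w_kH_k,\qquad V=\sum_{k>t-n}w_kH_k,\qquad \Sigma=\sum_{k\le t-n}w_k^2H_k.$$

Since $\lambda^n$ is close to $e^{-1}$, we have $EU\le0.37I$, $0.6I\le EV\le0.7I$ and $E\Sigma\ge\rho I/20$. Apply (25) to $U$, $V$ and $\Sigma/\rho$. With probability at least $0.97$,

$$|U|\le1,\qquad \tfrac12I\le V\le I,\qquad \Sigma\ge\rho I/40. \tag{26}$$

Let $v_1,\dots,v_d$ be the coordinate vectors. We consider $d$ admissible outputs. Output $j$ is zero up to time $t-n$, and equals $\varphi_k^Tv_j$ afterwards. Its RLS estimate is $(U+V)^{-1}Vv_j$. The state $S_{t-n}$ is the same for all $j$.

Let $\eta=2^{-13-8B/d^2}\sqrt{\rho d}$. Call $j$ *good* if the algorithm is within $\eta$ of RLS on output $j$. Put $r=\lceil d/4\rceil\le d/2$. We shall bound the probability that at least $r$ indices are good.

Condition on the seed and on the last $n$ regressors, and suppose that $I/2\le V\le I$. The estimate for output $j$ is then a fixed function $g_j(S_{t-n})$. Fix a state value $s$ and a set $J$ of $r$ indices. Let $\mathcal U$ be the deterministic set of symmetric matrices $0\le U'\le I$ such that

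$$|(U'+V)^{-1}Vv_j-g_j(s)|\le\eta\qquad\text{for all }j\in J.$$

If $\mathcal U$ is nonempty, fix $U_0\in\mathcal U$ and put $T=(U_0+V)^{-1}V$. Then $|T^{-1}|\le4$. For $U'\in\mathcal U$ and $j\in J$,

$$|(U'-U_0)Tv_j|=\big|(U'+V)\big(Tv_j-(U'+V)^{-1}Vv_j\big)\big|\le4\eta.$$

Let the columns of $O$ be an orthonormal basis for the span of $\{Tv_j:j\in J\}$. The matrix with columns $Tv_j$, $j\in J$, has smallest singular value at least $1/4$. Hence

$$|(U'-U_0)O|_F\le16\eta\sqrt r\qquad\text{for all }U'\in\mathcal U.$$

Let $O_\perp$ complete $O$ to an orthogonal matrix. If $U\in\mathcal U$, then

$$O_\perp^TUO=\sum_{k\le t-n}w_k(O_\perp^T\varphi_k)(O^T\varphi_k)^T$$

lies in a fixed ball of radius $16\eta\sqrt r$, in a space of dimension $N=r(d-r)$.

Given the vectors $O^T\varphi_k$, this matrix has independent $N(0,O^T\Sigma O)$ rows, and $O^T\Sigma O$ is determined by the conditioning. When $O^T\Sigma O\ge\rho I/40$, the density is at most $(2\pi\rho/40)^{-N/2}$. A ball of radius $a$ in $\mathbb R^N$ has volume at most $(2\pi ea^2/N)^{N/2}$. It follows that

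$$\Pr\{U\in\mathcal U,\ \Sigma\ge\rho I/40\}\le\Big(\frac{16\sqrt{40e}\,\eta}{\sqrt{\rho(d-r)}}\Big)^N\le\Big(\frac{256\,\eta}{\sqrt{\rho d}}\Big)^N\le2^{-5N-B},$$

where the last step uses $N\ge d^2/8$.

There are at most $2^{B+d}$ pairs $(s,J)$, and $d\le2N$. A union bound and (26) show that at least $r$ indices are good with probability at most $2^{-3N}+0.03<1/4$. Otherwise fewer than $d/4$ indices are good. The expected fraction of good indices is therefore at most $1/2$. Some $j$ is thus good with probability at most $1/2$, which proves (b). ∎

## 7 Conclusions

For bounded regressors with sufficient excitation, two effects separate averaged LMS from RLS. One is the delay of the LMS recursion, which costs $\rho/\mu$. The other is the gap between the covariance that RLS has accumulated and the covariance that can be forecast for the near future. A suitable output exposes each of them, and the algorithms agree as $\rho\le\mu\to0$ exactly when both vanish.

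For white regressors the second effect is only the sampling error $\sqrt\rho$, so the LMS step can be kept fixed. In the Gaussian setting of Theorem 3, the resulting order cannot be improved with $O(d^2)$ bits of memory.

Theorem 2 requires bounded regressors. Its general bounds are shown to match only under persistent excitation with $\mu\le\sqrt\rho$, although they match for all small $\mu\ge\rho$ in the cases of Corollary 2. We have not treated unbounded dependent regressors beyond those covered by Theorem 1.
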